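# Near-optimal ReLU generative models for differential equations driven by fBm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the size of the smallest ReLU network that generates the solution of a multidimensional differential equation driven by fractional Brownian motion, for every Hurst parameter $H>1/4$. The network receives a time and a Gaussian vector. A uniform error $\varepsilon$ is attained with about $\varepsilon^{-1/(2H)}$ parameters, and not with fewer. If only the joint laws at $M\le\varepsilon^{-1/H}$ dates are prescribed, with one network serving all choices of dates, the optimal size is $M^{1/2}\varepsilon^{o(1)}$. No commutativity or ellipticity is assumed. The proof rests on a nonlinear analogue of the Lévy construction for the fractional rough path. It gives random access to the solution: any value of a single sample path is computed with $\varepsilon^{-o(1)}$ bit operations.

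**Keywords:** fractional Brownian motion, rough differential equations, neural networks, generative models

**MSC:** 60G22, 60L20, 65C30, 68T07

## 1 Introduction

A generative model for a process $Y$ on $[0,1]$ is a function $\mathcal G(t,z)$ such that, for a standard Gaussian vector $Z\in\mathbb R^N$, the law of the path $\mathcal G(\cdot,Z)$ is close to that of $Y$. When $\mathcal G$ is a neural network, its latent dimension $N$, its depth $L$ and its size $W$ have to be chosen before any training takes place.

Allouche, Girard and Gobet [1] studied this choice when $Y$ is a fractional Brownian motion (fBm). By emulating a wavelet series, they reach a uniform error $\varepsilon$ with logarithmic depth and $\varepsilon^{-1/H-\zeta}$ parameters, for any $\zeta>0$. They ask whether a nonlinear use of the latent variables can do better [1, Remark 2]. They also suggest that the architecture is governed by time regularity, and leave open the corresponding problem for equations

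$$dY_t=V_0(Y_t)\,dt+\sum_{i=1}^d V_i(Y_t)\,dB^i_t,\qquad Y_0=y_0\in\mathbb R^{d'}, \tag{1}$$

driven by a $d$-dimensional fBm $B$.

For (1) there is a new obstacle. The value of a wavelet series at time $t$ is essentially determined by a few coefficients at each scale. The value $Y_t$ depends on fine oscillations throughout $[0,t]$, through the Lévy areas and higher iterated integrals of $B$. For $H\le1/2$, the schemes based on increments converge with order almost $2H-1/2$ [5]. A network that unrolls them therefore has a size exponent which blows up as $H\downarrow1/4$. Even an exact sampler on a time grid would need about $\varepsilon^{-1/H}$ grid points to resolve the path uniformly.

In this work we show that, after a nonlinear recoding of the noise, the solution of (1) is almost as local as a wavelet series. We attach independent random seeds to the dyadic intervals, and compute the iterated integrals over an interval from the seeds of its ancestors alone (Theorem 1). This gives access to any value of the solution at subpolynomial cost (Theorem 2).

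The optimal architecture follows. Suppose that the law must be reproduced within $\varepsilon$ at every set of $M$ dates, where $M=\infty$ stands for the whole path, and set $K=\min(M,\varepsilon^{-1/H})$. Up to logarithmic factors and an additive term $\varepsilon^{-\zeta}$, every latent dimension $N$ can be used with

$$L\approx K/N,\qquad W\approx N+K/N$$

(Theorem 3). Conversely, every generator satisfies $NL\gtrsim K$, up to a logarithm (Theorem 4). For the whole path the optimal size is thus $\varepsilon^{-1/(2H)}$, which answers both questions of [1].

The closest sampling methods are the Brownian tree of Gaines and Lyons [13] and its virtual versions [17, 19]. The construction in [17] gives random access to Brownian motion and to two of its time integrals, all of which are Gaussian; it does not cover the Lévy area. For Brownian noise, Davie [10] and Flint and Lyons [11] used couplings to improve on the order of increment-based schemes. Neural generators for Lévy areas and for fractional equations are proposed in [18] and [15]. The general notion of local access to a large random object is due to [14].

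On the network side, generators of finite-dimensional laws are studied in [2, 22], and our lower bound uses the count of affine pieces from [2]. The square-root saving comes from bit extraction [4], as in the deterministic results [23, 24]. In those results the digits are chosen to encode a given function, whereas here they are independent and must produce the right law. Other borrowed tools are credited where they are used.

Section 2 contains the preliminaries and the statements, and Section 3 the proofs. Two technical lemmas are proved in Appendix A, and the series representation of fBm that we use is established in Appendix B.

**Notations.** The positive constants $C,c$ may change from line to line. They depend only on the fixed data ($H$, the equation, and the parameters $r,q,\zeta$ below). We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm and $\|\mu\|$ for the total variation norm of a measure. A dyadic interval of $[0,1]$ has *level* $j$ if its length is $2^{-j}$. A *seed* is a string of independent fair bits, and different seeds are independent. A *circuit* is a Boolean circuit with binary AND gates, NOT gates and constants; its size counts gates and inputs. Arithmetic on $b$-bit numbers takes $b^{O(1)}$ gates.

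## 2 Preliminaries and main results

### 2.1 About fBm and rough differential equations

Fix $H\in(1/4,1)$. The components of $B$ are independent centered Gaussian processes with $B^i_0=0$ and $\mathbb E(B^i_t-B^i_s)^2=|t-s|^{2H}$. The vector fields $V_0,\dots,V_d$ are smooth and bounded, with bounded derivatives of all orders. Equation (1) is understood in the rough path sense [9, 12], which is the Stratonovich sense when $H=1/2$. We fix $H_0,\rho,p$ such that

$$\max(1/4,H/2)<H_0<\min(H,1/2),\qquad 1/H_0<2\rho<p<\min(4,2/H).$$

Then $1<\rho<2$ and $H<2/p<1$.

Let $r\ge3$. For a path $f$ in $\mathbb R^d$, the *signature* $S(f)_{s,t}$ collects the iterated integrals of order at most $r$ of $u\mapsto(u,f_u)$ over $[s,t]$. It belongs to the free nilpotent group $\mathbb G$ of step $r$ over $\mathbb R^{1+d}$. Using the logarithm and a Hall basis, we identify $\mathbb G$ with $\mathbb R^{1+d}\times\mathbb R^D$ and write $S=(S^\flat,S')$, where $S^\flat$ is the increment. The group operations and the iterated integrals are polynomial in these coordinates. We use three elementary properties [12, Chapter 7].

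- **(G1)** Chen's relation holds: $S(f)_{s,u}=S(f)_{s,t}S(f)_{t,u}$.
- **(G2)** Each coordinate of $S(f)'_{s,t}$ is a continuous homogeneous polynomial in $\dot f\in L^1$, of degree between $1$ and $r$. Multiplying time by $h$ and space by $h^H$ acts on $\mathbb G$ by a diagonal automorphism $\Delta_h$.
- **(G3)** For fixed $a,b\in\mathbb G$ and fixed $S^\flat$, the map $S'\mapsto(aSb)'$ is a triangular polynomial bijection with Jacobian $1$.

We also use three published estimates.

**(F1)** [12, Theorems 15.33 and 15.37]. Let $(X,\bar X)$ be a continuous centered Gaussian process, started at $0$, whose pairs of components $(X^i,\bar X^i)$ are independent. Assume that every covariance between increments over $[s,t]$ and $[u,v]$ is bounded in absolute value by $\omega([s,t]\times[u,v])^{1/\rho}$, where $\omega$ is an absolutely continuous measure with $\omega([s,t]^2)\le C(t-s)$. Then the homogeneous $1/p$-Hölder norm $\|\mathbf X\|$ of the rough path has Gaussian tails, and

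$$\mathbb E\sup_{s<t}|S(X)_{s,t}-S(\bar X)_{s,t}|\le C\sup_t\|X_t-\bar X_t\|_2^{\,c}.$$

The constants depend on the processes only through the bound on $\omega$. Orders above three are covered by the local Lipschitz continuity of the Lyons extension [12, Chapter 9]. To include the time coordinate, adjoin a component $G_0t$, with $G_0$ an independent standard Gaussian variable, and condition on $1\le G_0\le2$.

**(F2)** [12, Corollary 10.15]. Let $\Phi_{s,t}$ be the flow of (1). For a word $\mathbf i=(i_1,\dots,i_m)$, set $V_{\mathbf i}=V_{i_1}\cdots V_{i_m}\mathrm{Id}$ and let $S^{\mathbf i}$ be the corresponding iterated integral. With $\mathcal E(y,S)=y+\sum_{1\le|\mathbf i|\le r}V_{\mathbf i}(y)S^{\mathbf i}$,

$$\sup_y|\Phi_{s,t}(y)-\mathcal E(y,S(B)_{s,t})|\le C\|\mathbf B\|^r|t-s|^{r/p}.$$

**(F3)** [6], see also [5, Theorem 4 and Section 3.1]. The variable $\mathcal L=\sup_{0\le s\le t\le1}\mathrm{Lip}(\Phi_{s,t})$ has moments of all orders.

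Taking $r=3$ in (F2) gives a variable $\Xi$, with moments of all orders, such that

$$\Big|Y_t-Y_s-\sum_{i=1}^dV_i(Y_s)(B^i_t-B^i_s)\Big|\le\Xi\,|t-s|^{2/p}. \tag{2}$$

### 2.2 Dyadic representation of the rough path and of the solution

**Theorem 1.** *Let $r\ge3$ and let $\delta>0$ be small enough. Take an initial seed, and one seed for each dyadic interval of length at least $\delta$, each with $\log^C(1/\delta)$ bits. There is a circuit of size at most*

$$\exp\big(C\log^{3/4}(1/\delta)\big)$$

*which, given such an interval $I$, the initial seed and the seeds of the dyadic intervals strictly containing $I$, returns an element $\widetilde S_I\in\mathbb G$ with $\log^C(1/\delta)$ bits. The seeds can be coupled with $B$ so that*

$$\mathbb P\Big(\max_{|I|\ge\delta}|\widetilde S_I-S(B)_I|>\delta\Big)\le\delta .$$

The queries do not communicate with each other. Nevertheless, all the answers approximate the iterated integrals of the same fBm.

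**Theorem 2.** *Let $q\ge1$, $\zeta\in(0,1)$, and let $\varepsilon>0$ be small enough. Let $J$ be the least integer with $2^J\ge\varepsilon^{-1/H}\log^3(1/\varepsilon)$. Take a common seed with at most $\varepsilon^{-\zeta}$ bits, and a local seed with $\log^C(1/\varepsilon)$ bits for each dyadic interval of level less than $J$.*

*There is a circuit of size at most $\varepsilon^{-\zeta}$ which, given the first $J$ binary digits of $t$, the common seed and the $J$ local seeds on the branch of $t$, returns a vector $\widehat Y_t$ with $|\widehat Y_t|\le1/\varepsilon$. The seeds can be coupled with $Y$ so that*

$$\Big\|\sup_{t\in[0,1]}|\widehat Y_t-Y_t|\Big\|_q\le\varepsilon .$$

By convention, all the digits of $t=1$ are equal to one.

### 2.3 Main results for NN generative models

We consider feedforward networks $\mathcal G:\mathbb R^{1+N}\to\mathbb R^{d'}$, $N\ge1$, with activation $\sigma(x)=\max(x,0)$. The depth $L\ge1$ is the number of hidden layers. The size $W$ is the number of neurons, inputs included, plus the number of nonzero parameters. In particular $N,L\le W$.

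For $M\in\{1,2,\dots,\infty\}$, set

$$\mathcal W_{q,M}(\widetilde Y,Y)=\sup_T\ \inf_{\text{couplings}}\Big\|\sup_{t\in T}|\widetilde Y_t-Y_t|\Big\|_q .$$

Here $T$ ranges over the subsets of $[0,1]$ with at most $M$ elements if $M<\infty$, and $T=[0,1]$ if $M=\infty$. Thus $\mathcal W_{q,\infty}$ is the Wasserstein distance on path space. Throughout,

$$K=\min(M,\varepsilon^{-1/H}).$$

**Theorem 3.** *Let $q\ge1$ and $\zeta\in(0,1)$. There exist $C,\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$, all $M$ and all $N$, some ReLU network $\mathcal G$ satisfies*

$$\mathcal W_{q,M}(\mathcal G(\cdot,Z),Y)\le\varepsilon,\qquad Z\sim\mathcal N(0,\mathrm{Id}_N),$$

*and has at most*

1. *$(K/N)\log^C(1/\varepsilon)+\varepsilon^{-\zeta}$ hidden layers,*
2. *$(N+K/N)\log^C(1/\varepsilon)+\varepsilon^{-\zeta}$ neurons and parameters.*

**Theorem 4.** *Assume that $V_i(y_0)\ne0$ for some $i\ge1$. There exist $c,\varepsilon_0>0$ with the following property, for all $\varepsilon<\varepsilon_0$ and all $M$. If a ReLU network $\mathcal G$ and a latent vector $Z\in\mathbb R^N$, of arbitrary law, satisfy $\mathcal W_{1,M}(\mathcal G(\cdot,Z),Y)\le\varepsilon$, then*

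$$NL\log(W/\varepsilon)\ge cK .$$

### 2.4 Discussion

Under the assumption of Theorem 4, the least size $W^*$ of a generator with error $\varepsilon$ satisfies

$$c\,\sqrt{K/\log(1/\varepsilon)}\ \le\ W^*\ \le\ \sqrt K\,\log^C(1/\varepsilon)+\varepsilon^{-\zeta}.$$

This follows from $N,L\le W$ and from the choice $N=\lceil\sqrt K\rceil$. Table 1 compares several regimes.

| Result | Target | Latent dimension | Depth | Size |
|---|---|---|---|---|
| [1] | path of fBm | $\varepsilon^{-1/H}$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1/H-\zeta}$ |
| Theorem 3 | path of $Y$ | $\varepsilon^{-1/H}$ | $\varepsilon^{-\zeta}$ | $\varepsilon^{-1/H}$ |
| Theorem 3 | path of $Y$ | $\varepsilon^{-1/(2H)}$ | $\varepsilon^{-1/(2H)}$ | $\varepsilon^{-1/(2H)}$ |
| Theorem 3 | $Y$ at any $M$ dates | $\sqrt M$ | $\sqrt M+\varepsilon^{-\zeta}$ | $\sqrt M+\varepsilon^{-\zeta}$ |

*Table 1: Architectures achieving error $\varepsilon$. Logarithmic factors multiplying powers are omitted.*

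The last row bears on adversarial training. For fixed $M$, a network of subpolynomial size matches all $M$-dimensional marginals within $\varepsilon$. By Theorem 4, its error on path space is far larger. A Lipschitz discriminator that observes only $M$ prescribed dates cannot detect this difference.

These results have three limitations. As in [1], they concern representation: the cost of computing the constants stored in the circuits and networks is not counted. When $N\ll K$, the network reads about $K/N$ digits of each latent coordinate, so that it relies on high precision; Theorems 1 and 2, in contrast, count bit operations. Finally, we do not determine the logarithmic factors, nor whether the depth $\varepsilon^{-\zeta}$ can be made logarithmic.

## 3 Proofs

Subsection 3.1 proves Theorem 1 and is the core of the paper. We first find a state which makes the rough path Markovian along the dyadic tree. This state has an unbounded number of coordinates, but their influence decays quickly. The transition densities can therefore be replaced by sparse polynomials, from which one can sample by bisection. Subsections 3.2, 3.3 and 3.4 prove Theorems 2, 3 and 4.

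### 3.1 Dyadic representation of the fractional rough path

Let $n$ be a large integer, eventually of order $\log(1/\delta)$. An event is *negligible* if its probability is $O(e^{-n^2})$. Let $R$ be the power of two in $[n^{r+1},2n^{r+1})$. A polynomial $P$ of degree at most $r$ in Gaussian variables satisfies $\mathbb P(|P|>u\|P\|_2)\le\exp(-cu^{2/r})$ for $u\ge2$ [16, Theorem 6.7]. This gives the following bound.

**(H)** Any $e^{O(n)}$ such polynomials, with $L^2$ norms at most $C$, are all bounded by $R/2$ outside a negligible event.

We also use repeatedly the equivalence of norms on polynomials of bounded degree in a bounded number of variables.

#### 3.1.1 A finite model

Legendre polynomials on an interval are taken orthonormal for the uniform probability on that interval. The next lemma is proved in Appendix B.

**Lemma 5.** *There is a smooth real Gaussian process $F=\sum_{m\ge1}\phi_mG_m$, with independent standard Gaussian $G_m$, which vanishes outside $[0,2]$, satisfies $\mathrm{Var}\,F(1)>0$, and has the following properties.*

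*(a) Let $F_{j,k}=\sum_m\phi_mG_{j,k,m}$, with independent standard Gaussian vectors $G_{j,k,m}\in\mathbb R^d$. A $d$-dimensional fBm is given by*

$$B_t=\sum_{j,k\in\mathbb Z}2^{-jH}\big(F_{j,k}(2^jt-k)-F_{j,k}(-k)\big). \tag{3}$$

*(b) On every subinterval of $[0,2]$, the Legendre coefficient of degree $m$ of $\dot F$ has standard deviation at most $Ce^{-c\sqrt m}$.*

*(c) Define $\varphi_m$, with $\varphi_m(0)=0$, by replacing $\dot\phi_m$ on each of $[0,1]$ and $[1,2]$ by its Legendre expansion of degree less than $n^2$. Then $\varphi_m$ vanishes outside $[0,2]$, $\varphi_m=0$ for $m>2n^2$, and*

$$\|\dot\phi_m\|_\infty+\|\dot\varphi_m\|_\infty\le Ce^{-c\sqrt m},\qquad\sum_m\|\dot\phi_m-\dot\varphi_m\|_\infty\le Ce^{-cn}.$$

*(d) The closed span of the $\phi_m$ in $W^{1,1}[0,2]$ contains $W^{1,1}_0[0,1]$, whose elements are extended by zero.*

We approximate the increments of (3) by those of

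$$B^{(n)}_t=\sum_{|j|\le n}\ \sum_{k\in\mathbb Z}\ \sum_{m\le2n^2}2^{-jH}\varphi_m(2^jt-k)\,G_{j,k,m}.$$

Call a centered Gaussian process $X$ on $[0,1]$ or $[0,2]$, with independent components, *tame* if it has the increments of a sum $\sum_{l\ge0}X_l$ of independent, absolutely continuous, centered Gaussian processes such that

$$\mathbb E|\dot X_l(t)|^2\le C4^{l(1-H_0)}\quad(l\ge0),\qquad\mathbb E|X_l(t)|^2\le C4^{-lH_0}\quad(l\ge1),$$

and such that $\dot X_l(s)$ and $\dot X_l(t)$ are independent for $|t-s|>2^{1-l}$.

By Lemma 5(c), the processes $t\mapsto2^{jH}B^{(n)}(2^{-j}(k+t))$ are tame, uniformly in $n,j,k$. Indeed, let $X_l$ collect the terms of level $j+l$ for $l\ge1$, let $X_0$ collect those of level at most $j$, and use $\sum_{l\le0}4^{l(1-H)}<\infty$. The same holds for $B$, and after any terms have been deleted.

**Lemma 6.** *If $X$ is tame, then $\mathbb E|S(X)_{s,t}|^2\le C$ for all $s<t$. Moreover,*

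$$\mathbb E\sup_{0\le s<t\le1}|S(B)_{s,t}-S(B^{(n)})_{s,t}|\le Ce^{-cn}.$$

The proof is in Appendix A.1.

#### 3.1.2 A Markov structure on the dyadic tree

Let $I=[k2^{-j},(k+1)2^{-j}]\subset[0,1]$, with $j\le n/2$, and set

$$X^I_t=2^{jH}B^{(n)}(2^{-j}(k+t)),\qquad t\in[0,1].$$

The terms of level at most $j$ add up to a polynomial in $t$. By Lemma 5(b) and (c), the Legendre coefficient of degree $m<n^2$ of its derivative has standard deviation at most

$$C\sum_{l\le0}2^{l(1-H)}\big(e^{-c\sqrt m}+e^{-cn}\big)\le Ce^{-c_0\sqrt m},$$

for some $c_0>0$. We normalize this coefficient by multiplying it by $e^{c_0\sqrt m}$.

The other terms are Gaussian multiples of $2^{-lH}\varphi_m(2^lt-a)$, with $1\le l\le n-j$ and $-1\le a\le2^l-1$. We divide all the coefficients into three vectors.

- The *border vector* $\beta_I$ contains the normalized Legendre coefficients and the coefficients with $a\in\{-1,2^l-1\}$.
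- The *midpoint vector* $g_I$ contains the coefficients with $a=2^{l-1}-1$.
- The *inner vector* $\eta_I$ contains the others. Each of the corresponding functions is supported in one half of $[0,1]$.

The vector $(g_I,\eta_I)$ is standard Gaussian and independent of $\beta_I$. Set

$$u_I=S(X^I)'_{0,1/2},\qquad v_I=S(X^I)'_{0,1},\qquad x_I=(\beta_I,g_I).$$

The vector $x_I$ has at most $Cn^3$ coordinates, each of variance at most $C$. We have

$$(u_I,v_I)=P_j(x_I,\eta_I),$$

where $P_j$ is a polynomial map of degree at most $r$ that does not depend on the position $k$.

Define the *state* $\Sigma_I=(\beta_I,v_I)$ and the *innovation* $U_I=(g_I,u_I)$. Let $\mathsf K_j((\beta,v),\cdot)$ be the conditional law of $(g,u)$ given $v$, when $\beta$ is fixed, $(g,\eta)$ is standard Gaussian and $(u,v)=P_j((\beta,g),\eta)$.

**Lemma 7.** *(a) The states of the two halves of $I$ are polynomial functions of $(\Sigma_I,U_I)$. These polynomials do not depend on $k$, have bounded degree, and have coefficients bounded by $e^{Cn}$.*

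*(b) List the dyadic intervals level by level. Given $\Sigma_{[0,1]}$ and the innovations of the intervals listed before $I$, the law of $U_I$ is $\mathsf K_j(\Sigma_I,\cdot)$.*

*Proof.* (a) On either half, the new polynomial part is the restriction of the old one plus the terms with $l=1$, whose coefficients belong to $x_I$. The other border coefficients of the halves are coordinates of $x_I$. The new border vectors are therefore linear in $x_I$, with coefficients at most $e^{Cn}$ after normalization. The increments of $X^I$ over both halves are also linear in $x_I$. It remains to write $S_{1/2,1}=S_{0,1/2}^{-1}S_{0,1}$ and to apply $\Delta_2$.

(b) Let $\mathcal F_I$ be generated by all the Gaussian coefficients other than $(g_I,\eta_I)$. It determines $\beta_I$, the increment over $I$, and the path outside $I$.

Let $I'$ be listed before $I$. Its midpoint is not interior to $I$, so $g_{I'}$ is $\mathcal F_I$-measurable. Its left half either contains $I$ or does not meet the interior of $I$. By (G1), $u_{I'}$ is measurable with respect to $\mathcal F_I\vee\sigma(v_I)$, and so is $\Sigma_{[0,1]}$.

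Since $(g_I,\eta_I)$ is independent of $\mathcal F_I$, the law of $U_I$ given $\mathcal F_I\vee\sigma(v_I)$ is $\mathsf K_j(\Sigma_I,\cdot)$. Finally, by (a), $\Sigma_I$ is a function of the conditioning variables in the statement. □

#### 3.1.3 Smoothness of the transition laws

The next lemma, proved in Appendix A.2, says that finitely many coefficients move the signature in every direction of $\mathbb R^D$.

**Lemma 8.** *For some $m_0$, the polynomial map $(\mathbb R^d)^{m_0}\ni\gamma\mapsto S\big(\sum_{m\le m_0}\phi_m\gamma_m\big)'_{0,2}$ has a $D\times D$ Jacobian minor that is not identically zero.*

Let $\pi_x$ be the law of $P_j(x,\eta)$ for standard Gaussian $\eta$. Let $\mathfrak n_a$ be the density of $\mathcal N(0,a^2\mathrm{Id}_{2D})$, and set

$$\kappa=\sum_{i=1}^n(-1)^{i+1}\binom ni\mathfrak n_{i\tau},\qquad\tau=n^{-A}.$$

Note that $1+\|\kappa\|_1\le2^n$.

**Proposition 9.** *Every $\pi_x$ has a density $\pi(x,\cdot)$. If the constant $A$ is large enough, then for every $I$ of level $j\le n/2$,*

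$$\mathbb E\,\|\pi_{x_I}-\pi_{x_I}*\kappa\|\le e^{-n}.$$

*Proof.* We use Nummelin's splitting, which serves a similar purpose for sums of independent variables in [3].

*Step 1: a smooth component in each cell.* Let $2\le l\le n/2$, to be chosen below. Divide $[0,1]$ into the cells $I_i=[2i2^{-l},(2i+2)2^{-l}]$. The terms of $X^I$ with indices $l$ and $a=2i$ are inner and supported in $I_i$. Let $\gamma_i$ consist of their first $m_0$ coefficients. Let $\mathcal F$ be generated by all the Gaussian coefficients that belong to no $\gamma_i$; it determines $x_I$.

Set $T_i=\Delta_{2^l}S(X^I)_{I_i}$. Then

$$T_i=S\Big(f_i+\sum_{m\le m_0}\varphi_m\gamma_{i,m}\Big)_{0,2},$$

where the path $f_i$ is $\mathcal F$-measurable. Given $\mathcal F$, the $T_i$ are independent, $T_i^\flat$ is fixed, and $T_i'=\Theta_i(\gamma_i)$ for a polynomial map $\Theta_i$. The process in the last display is tame, uniformly in $l$. By Lemma 6 and equivalence of norms, the coefficients of $\Theta_i$ have $L^2$ norms at most $C$. By (H), they are all bounded by $R$ outside a negligible event of $\mathcal F$, which we discard.

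Consider the minor of Lemma 8, computed for $\Theta_i$. By (G2), the coordinates of the signature are homogeneous in the path, of degrees $d_1,\dots,d_D$. Hence the part of this minor of degree $\sum_a(d_a-1)$ in $\gamma_i$ equals the minor for $f_i=0$. As $n\to\infty$, the latter converges to the nonzero polynomial of Lemma 8. So, whatever $f_i$ is, the minor has a coefficient of absolute value at least $c$. Its absolute value is then at least $c$ at some point $\gamma^*$ of a fixed finite grid.

Complete $\Theta_i$, by the coordinates not involved in the minor, into a map from $\mathbb R^{dm_0}$ to itself. Near $\gamma^*$, its first two derivatives are bounded by $n^C$, and so is the inverse of its differential at $\gamma^*$. By the quantitative inverse function theorem, it maps a subset of the unit ball around $\gamma^*$ diffeomorphically onto a cube of side $n^{-C}$, with Jacobian at most $n^C$.

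Integrate out the added coordinates. The conditional law of $T_i'$ then dominates $n^{-C}$ times Lebesgue measure on a ball of radius $\varrho=n^{-C}$, whose center $z_i$ is $\mathcal F$-measurable and bounded by $n^C$. It therefore dominates $n^{-C_1}\vartheta_i$, where

$$\vartheta_i(z)=c_n\big(1-|z-z_i|_2^2/\varrho^2\big)_+^{n+1}$$

is a probability density and $c_n\le n^C$. The constant $C_1$ does not depend on $l$. We now choose the least $l$ such that $2^{l-2}\ge n^{C_1+2}$.

*Step 2: splitting.* On an enlarged probability space, we can mark the cells independently with probability $n^{-C_1}$ so that the following holds. Given $\mathcal F$ and the marks, the $T_i$ are independent, and $T_i'$ has density $\vartheta_i$ whenever $I_i$ is marked. Outside an event of probability $2e^{-n^2}$, each half of $[0,1]$ contains a marked cell. Let $i_0,i_1$ index the first marked cell in each half. Let $\mathcal H$ be generated by $\mathcal F$, the marks and the $T_i$ with $i\notin\{i_0,i_1\}$. By (G1),

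$$S(X^I)_{0,1/2}=a_0\,(\Delta_{2^{-l}}T_{i_0})\,b_0,\qquad S(X^I)_{0,1}=S(X^I)_{0,1/2}\,a_1\,(\Delta_{2^{-l}}T_{i_1})\,b_1, \tag{4}$$

where $a_0,b_0,a_1,b_1$ are $\mathcal H$-measurable signatures of $X^I$ between cell endpoints. By Lemma 6 and (H), they and the $T_i^\flat$ are bounded by $R$ outside a negligible event. Let $\Omega_0\in\mathcal H$ be the event on which all the preceding bounds hold and $i_0,i_1$ exist.

On $\Omega_0$, (G3) shows that (4) defines a polynomial bijection $(T'_{i_0},T'_{i_1})\mapsto(u_I,v_I)$, with constant Jacobian in $[n^{-C},1]$. This map and its inverse have bounded degree and coefficients at most $n^C$. Thus, given $\mathcal H$, the pair $(u_I,v_I)$ has a density

$$\psi=c'\,(R_0)_+^{n+1}(R_1)_+^{n+1},$$

supported in a ball of radius $n^C$. Here $c'\le n^C$, and $R_0,R_1$ are polynomials of bounded degree with coefficients at most $n^C$.

The function $\psi$ is of class $C^n$, and its derivatives of order $n$ vanish unless $R_0>0$ and $R_1>0$. Cauchy's estimate on unit discs, applied to the polynomial $c'(R_0R_1)^{n+1}$, gives

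$$\|\partial_e^n\psi\|_1\le n^{C_2n}\qquad\text{for every unit vector }e .$$

*Step 3: conclusion.* For a standard Gaussian vector $\xi\in\mathbb R^{2D}$,

$$\psi-\psi*\kappa=\mathbb E_\xi\sum_{i=0}^n(-1)^i\binom ni\psi(\cdot-i\tau\xi).$$

The sum is a finite difference of order $n$. Hence

$$\|\psi-\psi*\kappa\|_1\le\tau^n\,\mathbb E|\xi|_2^n\;n^{C_2n}\le n^{-n}$$

for $A=C_2+2$. Outside $\Omega_0$ we use the bound $2^n$. Since $x_I$ is $\mathcal H$-measurable, convexity of the norm bounds the expectation in the statement by $n^{-n}+C2^ne^{-n^2}\le e^{-n}$.

For the first assertion, a polynomial map with a nonzero maximal minor sends a nondegenerate Gaussian law to an absolutely continuous law. This applies to $\Theta_i$ for all values of the frozen variables. Apply it to one cell in each half and use (4). □

#### 3.1.4 Approximation by a sparse polynomial

Write $z=(u,v)$, and let $\mathcal Q$ be the cube $\{|x|\le R,\ |z|\le R\}$.

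**Proposition 10.** *For each $j\le n/2$, there are a function $f$ and a polynomial $Q$ in $(x,z)$ such that:*

1. *$\mathbb E\|f(x_I,\cdot)-\pi(x_I,\cdot)\|_1\le2e^{-n}$ for every $I$ of level $j$;*
2. *on $\mathcal Q$, the function $f$ is bounded by $e^n$ and is $e^{2n}$-Lipschitz, and $|f-Q|\le e^{-2n}$;*
3. *$Q$ has at most $\exp(Cn^{3/4})$ monomials, degree at most $n^C$, and dyadic coefficients with at most $n^C$ bits.*

*Proof. Step 1: decay of the influences.* In $X^I$, each coordinate $x_\iota$ multiplies a function $b_\iota$ with indices $(l,m)$, where we put $l=0$ for the polynomial part. It satisfies

$$\|b_\iota\|_\infty+2^{-l}\|\dot b_\iota\|_\infty\le C2^{-lH}e^{-c\sqrt m}.$$

Number the coordinates in increasing order of $l+\sqrt m$. Then $1+l+\sqrt m\ge c\,\iota^{1/3}$. Set $w_\iota=\exp(-c_1\iota^{1/3})$. If $c_1>0$ is small enough, then $b_\iota/w_\iota$ obeys the same estimate with right-hand side $C2^{-lH_0}$. Write

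$$P_j(x,\eta)=\sum_{|\nu|_1\le r}a_\nu(\eta)\,w^\nu x^\nu .$$

Choose at most $r$ coordinates, set them equal to $\xi_\iota/w_\iota$ with independent standard Gaussian $\xi_\iota$, and set the others to zero. The resulting process is tame. Lemma 6 and equivalence of norms in the variables $\xi_\iota$ give $\mathbb E|a_\nu(\eta)|^2\le C$ for every $\nu$. By (H), the event $\mathcal A=\{\max_\nu|a_\nu(\eta)|\le R\}$ has negligible complement. Define

$$f(x,z)=\mathbb E\big[\mathbf 1_{\mathcal A}\,\kappa(z-P_j(x,\eta))\big].$$

Since $\|f(x,\cdot)-\pi_x*\kappa\|_1\le2^n\,\mathbb P(\mathcal A^c)$, item 1 follows from Proposition 9.

*Step 2: holomorphy.* The function $f$ is entire. Starting from a point of $\mathcal Q$, perturb each $x_\iota$ by a complex number of modulus at most $n^{-A'}/w_\iota$, and each coordinate of $z$ by at most $n^{-A'}$. On $\mathcal A$, the vector $z-P_j(x,\eta)$ moves by at most $n^{C-A'}$. For a large constant $A'$, its imaginary part has Euclidean norm at most $\tau$. At all such points,

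$$|f|\le2^n\tau^{-2D}\le e^n .$$

Cauchy's estimate gives the Lipschitz bound in item 2.

*Step 3: truncation.* We follow the usual method for anisotropic holomorphic functions [8]. Rescale $\mathcal Q$ to a product of intervals $[-1,1]$. The admissible perturbations become $\rho_\iota=n^{-C}e^{c_1\iota^{1/3}}$ for $x_\iota$, and $n^{-C}$ for the coordinates of $z$. The Bernstein ellipse of parameter $1+\rho_\iota$ lies within distance $\rho_\iota$ of $[-1,1]$. The tensor Chebyshev coefficients of $f$ therefore satisfy

$$|c_\nu|\le e^n\prod_{\iota:\,\nu_\iota>0}2(1+\rho_\iota)^{-\nu_\iota}.$$

For all but $O(\log^3n)$ coordinates, we have $(1+\rho_\iota)/2\ge e^{\alpha_\iota}$ with $\alpha_\iota=c_1\iota^{1/3}/2$. For the exceptional coordinates, among which we count those of $z$, choose $\alpha_\iota=n^{-C}$ so that $1+\rho_\iota\ge e^{\alpha_\iota}$. Then $|c_\nu|\le e^{n+o(n)}e^{-\langle\alpha,\nu\rangle}$. For $n^{-1}\le\theta\le1$, comparison with an integral gives

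$$\sum_\nu e^{-\theta\langle\alpha,\nu\rangle}=\prod_\iota\big(1-e^{-\theta\alpha_\iota}\big)^{-1}\le\exp\big(C\log^4n+C\theta^{-3}\big). \tag{5}$$

Keep the indices with $\langle\alpha,\nu\rangle\le8n$. By (5) with $\theta=1/2$, the discarded terms sum to at most $e^{-3n+o(n)}$. By (5) with $\theta=n^{-1/4}$, the number of retained indices is at most

$$\exp\big(8n\theta+C\log^4n+C\theta^{-3}\big)\le\exp(Cn^{3/4}).$$

Their degrees are at most $n^C$. The retained set is downward closed, so it also indexes the expansion in monomials. The monomial coefficients are at most $\exp(n^C)$, and rounding them to $n^{C'}$ bits, for a large enough constant $C'$, gives $Q$. □

#### 3.1.5 How to sample a conditional law

Let $h=2^{-n^3}$, and let $[\,\cdot\,]$ denote rounding down to the grid of mesh $h$. We use the same notation for the image of a measure under this rounding.

**Proposition 11.** *For each $j\le n/2$, there is a circuit of size $\exp(Cn^{3/4})$ which, given a grid point $\widetilde\Sigma$ and $n^C$ fair bits, returns a grid point whose law $\widetilde{\mathsf K}_j(\widetilde\Sigma,\cdot)$ satisfies, for every $I$ of level $j$,*

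$$\mathbb E\Big[\mathbf 1_{|\Sigma_I|\le R/2}\sup_{|\widetilde\Sigma-\Sigma_I|\le e^{-n^2}}\big\|\widetilde{\mathsf K}_j(\widetilde\Sigma,\cdot)-[\mathsf K_j(\Sigma_I,\cdot)]\big\|\Big]\le e^{-n/2}.$$

*Proof.* We identify $(\Sigma,U)=((\beta,v),(g,u))$ with $(x,z)$. Given $\beta$, the pair $(v,U)$ has density $\mathsf p(\Sigma,U)=\pi(x,z)\,\mathfrak g(g)$, where $\mathfrak g$ is the standard Gaussian density. Thus

$$\mathsf K_j(\Sigma,dU)=\frac{\mathsf p(\Sigma,U)\,dU}{\mathsf m(\Sigma)},\qquad\mathsf m(\Sigma)=\int\mathsf p(\Sigma,U)\,dU,$$

and $\mathsf m(\beta,\cdot)$ is the density of $v$ given $\beta$.

A Taylor expansion gives a polynomial $\bar{\mathfrak g}$, of degree $n^C$ and with dyadic coefficients of $n^C$ bits, which approximates the standard normal density on $[-R,R]$ with relative error $e^{-n^2}$. Set $\mathsf q=Q(x,z)\prod_\iota\bar{\mathfrak g}(g_\iota)$ on $\mathcal Q$, and $\mathsf q=0$ elsewhere.

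*The circuit.* Starting from the cube $\{|U|\le R\}$, perform $b\le n^C$ successive bisections, in a fixed order of coordinates, down to a grid cube. At each step, integrate $\mathsf q(\widetilde\Sigma,\cdot)$ over the two halves. Choose a half with probability proportional to the positive part of its integral, or uniformly if neither integral is positive. These probabilities are rounded to $n^2$ bits. Return the lower corner of the final cube.

Each monomial of $Q$ contributes a product of one-dimensional polynomial integrals. These are rational numbers with a common denominator of $n^C$ bits. The integrals are therefore computed exactly within the stated size.

*Stability of bisection.* Let $\mu$ be a signed measure and $\nu$ a positive measure on the initial cube. Let $\widetilde\mu$ be the law produced from $\mu$ by this procedure, without rounding of the probabilities. We claim that

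$$\big\|\,\|\nu\|\,\widetilde\mu-[\nu]\,\big\|\le2b\,\|\mu-\nu\|. \tag{6}$$

Consider a box $E$ with halves $E_0,E_1$, chosen with probabilities $\theta_0,\theta_1$. We have $\mu(E_i)_+=\theta_i(\mu(E_0)_++\mu(E_1)_+)$ and $|\mu(E_i)_+-\nu(E_i)|\le|\mu-\nu|(E_i)$. Hence

$$\sum_{i=0,1}|\nu(E_i)-\theta_i\nu(E)|\le2|\mu-\nu|(E).$$

Replace the branching probabilities of $\nu$ by those of the procedure one depth at a time, starting with the last. Each replacement changes the final measure by at most $2\|\mu-\nu\|$, which proves (6).

*The error.* For $|\Sigma|\le R/2$, let

$$\mathrm{err}(\Sigma)=\sup_{|\widetilde\Sigma-\Sigma|\le e^{-n^2}}\int|\mathsf q(\widetilde\Sigma,U)-\mathsf p(\Sigma,U)|\,dU .$$

The mass of $\mathsf p(\Sigma,\cdot)$ outside the cube is at most $\mathrm{err}(\Sigma)$. By (6), the supremum in the statement is at most

$$(2b+2)\,\frac{\mathrm{err}(\Sigma_I)}{\mathsf m(\Sigma_I)}+2b\,2^{-n^2}.$$

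The denominator cancels when we integrate over $v_I$ given $\beta_I$, so no lower bound on it is needed.

By item 2 of Proposition 10, $|\mathsf q(\widetilde\Sigma,U)-f(x,z)\mathfrak g(g)|\le3e^{-2n}\mathfrak g(g)$ for $|U|\le R$. The variable $z$ ranges over a cube of volume $n^C$. Using item 1, we obtain

$$\mathbb E\int\mathbf 1_{|(\beta_I,v)|\le R/2}\ \mathrm{err}(\beta_I,v)\,dv\le n^Ce^{-2n}+2e^{-n}+\mathbb P(|U_I|>R)\le3e^{-n}.$$

The result follows. □

#### 3.1.6 Proof of Theorem 1

At the root, $\beta_{[0,1]}$ is a linear image of $Cn^3$ independent standard Gaussian variables. Inverting the normal distribution function by bisection, we compute from the initial seed, with $n^C$ gates, a grid point within $2h$ of a copy of $\beta_{[0,1]}$, outside a negligible event. We then run the bisection of Proposition 11 in the variables $(v,U)$ and keep only $v$. The same proof applies, with $\mathsf m=1$. This gives a state $\widetilde\Sigma_{[0,1]}$ that can be coupled within $2h$ of $\Sigma_{[0,1]}$, except with probability $2e^{-n/2}$.

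Given $\widetilde\Sigma_I$, the seed of $I$ and Proposition 11 produce $\widetilde U_I$. We evaluate the polynomials of Lemma 7(a) at $(\widetilde\Sigma_I,\widetilde U_I)$ with accuracy $h$, and project onto the cube of radius $R$. This defines the approximate states of the two halves. A query follows a single branch, so it costs $n\exp(Cn^{3/4})$ gates.

We couple the exact and approximate families in the order of Lemma 7(b). Given both pasts, draw $U_I\sim\mathsf K_j(\Sigma_I,\cdot)$ and $\widetilde U_I\sim\widetilde{\mathsf K}_j(\widetilde\Sigma_I,\cdot)$ so as to maximize the probability that $\widetilde U_I=[U_I]$. Each family has its correct law. Regular conditional distributions extend the coupling to $(B,B^{(n)})$ and to the seeds.

By Lemma 6 and (H), all the exact states and innovations are bounded by $R/2$ outside a negligible event. As long as these bounds hold and the coupling has not failed, Lemma 7(a) gives, at level $j$,

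$$|\widetilde\Sigma_I-\Sigma_I|\le e^{Cn(j+1)}h\le e^{-n^2}.$$

By Proposition 11, the first failure then occurs at a given interval with probability at most $e^{-n/2}$. The total probability of failure is at most $C2^{n/2}e^{-n/2}\le e^{-cn}$.

Finally, $S(B^{(n)})_I=\Delta_{2^{-j}}S(X^I)_{0,1}$ is an affine function of $\Sigma_I$ with bounded coefficients. Let $\widetilde S_I$ be its value at $\widetilde\Sigma_I$, computed with accuracy $e^{-n}$. Lemma 6 and Markov's inequality give

$$\mathbb P\Big(\max_{|I|\ge2^{-n/2}}|\widetilde S_I-S(B)_I|>e^{-cn}\Big)\le e^{-cn}.$$

Take $n=\lceil C\log(1/\delta)\rceil$ with $C$ large enough. □

### 3.2 Random access to the solution

We prove Theorem 2. By (2) and the classical modulus of continuity of fBm,

$$\Big\|\sup_{|t-s|\le2^{-J}}|Y_t-Y_s|\Big\|_q\le C2^{-JH}\sqrt J=o(\varepsilon), \tag{7}$$

because $3H>1/2$. It is thus enough to approximate $Y$ at the left endpoints of the dyadic intervals of level $J$.

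Set $\theta=\zeta/(2d'+3)$, and let $j_0$ be the least integer with $2^{j_0}\ge\varepsilon^{-\theta}$. Apply Theorem 1 with a fixed $r\ge4p/\theta$ and with $\delta=\varepsilon^{r+3q+5}$. The common seed consists of the initial seed and of the seeds of level less than $j_0$.

For $t=k2^{-J}<1$, divide $[0,t]$ into intervals of level $j_0$, followed by at most one interval of each level $j_0+1,\dots,J$. Call them $I_i=[t_i,t_{i+1}]$; there are at most $C\varepsilon^{-\theta}$ of them. Every dyadic interval strictly containing some $I_i$ has level less than $j_0$ or lies on the branch of $t$. All the $\widetilde S_{I_i}$ can therefore be computed from the allowed seeds.

On the cube $\{|y|\le2^{j_0}\}$, approximate each $V_{\mathbf i}$, $|\mathbf i|\le r$, within $\varepsilon^4$ by Taylor polynomials of bounded degree on cells of side $2^{-j_0}$. This requires a table with $O(\varepsilon^{-2d'\theta})$ entries. Start from $y_0$, rounded within $\varepsilon^4$. Compute $y_{i+1}$ by evaluating $\mathcal E(y_i,\widetilde S_{I_i})$ with these tables, rounding within $\varepsilon^4$, and projecting onto the cube. The last value is $\widehat Y_t$. The size of the circuit is at most $\varepsilon^{-(2d'+1)\theta-o(1)}\le\varepsilon^{-\zeta}$.

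Let $\Omega$ be the event on which all the errors in Theorem 1 are at most $\delta$ and

$$\max\big(\|\mathbf B\|^r,\ \mathcal L,\ \sup_t|Y_t|\big)\le\varepsilon^{-\theta}/2 .$$

These variables have moments of all orders, so $\mathbb P(\Omega^c)\le C\varepsilon^{3q}$. On $\Omega$, the iterated integrals are bounded by $C\varepsilon^{-\theta}$, and those computed from $\widetilde S_{I_i}$ differ from them by at most $C\varepsilon^{-r}\delta$. By (F2), before projection,

$$|y_{i+1}-\Phi_{t_i,t_{i+1}}(y_i)|\le C\varepsilon^{-\theta}2^{-j_0r/p}+C\varepsilon^{4-\theta}\le C\varepsilon^{4-\theta}.$$

Transport these errors by the flow and sum them. By induction on $i$, the projection is never active, and

$$|y_i-Y_{t_i}|\le C\mathcal L\,\varepsilon^{4-2\theta}\le\varepsilon^2 .$$

This holds on $\Omega$ for all grid points $t$ at once. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C\varepsilon^{-\theta}\varepsilon^{3/2}=o(\varepsilon)$ to the $L^q$ error. Together with (7), this proves Theorem 2. □

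### 3.3 NN representation of the solution

We prove Theorem 3. By ignoring some inputs, we may assume $N\le\lceil K\rceil$. Apply Theorem 2 with accuracy $\varepsilon/2$ and exponent $\zeta/3$. In this subsection, $n=\lceil(5q+8)\log_2(1/\varepsilon)\rceil$, and $\lambda$ denotes a quantity of the form $\log^C(1/\varepsilon)$, which may change from line to line.

The network will evaluate $\widehat Y$ at three times: $t$, and the points $t\pm2^{-J}/3$ projected onto $[0,1]$. Fix a set $T$ as in the definition of $\mathcal W_{q,M}$. Over all $t\in T$, these evaluations involve at most $\min(3MJ,2^J)$ local seeds. They therefore use at most $K'=K\lambda$ local bits. The network will depend on $K'$ but not on $T$.

#### 3.3.1 Compression of the local seeds

We use table hashing, in the spirit of [21]. Give each local bit an address $x\in\mathbb F_2^a$, $a\le\lambda$, which encodes its interval and its rank in the seed. Choose $b$ with $2K'\le2^b<4K'$. Take independent uniform matrices $A_1,\dots,A_n\in\mathbb F_2^{b\times a}$, and independent tables $\mathsf T_1,\dots,\mathsf T_n$ of $2^b$ fair bits each. Replace the local bit at address $x$ by

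$$\mathsf T_1[A_1x]\oplus\dots\oplus\mathsf T_n[A_nx]. \tag{8}$$

Consider the at most $K'$ addresses used for $T$. For each such $x$ and each $i$, the probability that $A_ix=A_ix'$ for another such address $x'$ is at most $1/2$. Hence, with probability at least $1-K'2^{-n}$, every one of these addresses reads some table entry that no other one reads. In that case, conditionally on the matrices, their bits (8) are independent and fair. The tables contain $n2^b\le K\lambda$ bits in total.

#### 3.3.2 Extracting bits from Gaussian variables

Let $\xi_i$ be the projection of $1/2+2^{-n}Z_i$ onto $[0,1]$. Unless $|Z_i|\ge2^{n-1}$, the binary digits of $\xi_i$ of rank greater than $2n$ are those of the fractional part of $2^nZ_i$. The Gaussian density has bounded variation, so the law of this fractional part is within $C2^{-n}$ of the uniform law in total variation.

We allocate these digits as follows. The first $nab$ of them, taken from $\xi_1$, form the matrices. The next $\ell=\lceil n2^b/N\rceil$ digits of each $\xi_i$ fill the tables. The subsequent digits of $\xi_1$ form the common seed.

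The ReLU function

$$\chi_n(x)=2^{3n}\big(\sigma(x-\tfrac12+2^{-3n})-\sigma(x-\tfrac12)\big)$$

equals $\mathbf 1_{x\ge1/2}$ outside $(\frac12-2^{-3n},\frac12)$. The iteration $x\mapsto2x-\chi_n(x)$ extracts one digit per step at bounded cost [4]. For $\xi_i$, a first mistake at step $m$ requires a run of $n$ ones among the digits of ranks $2n+1,\dots,m+3n$. Fewer than $\varepsilon^{-6}$ digits are involved altogether.

Combining this with Subsection 3.3.1, we can couple $Z$ with the ideal seeds of Theorem 2, and then with $Y$, so that the following holds outside an event of probability $\varepsilon^{5q}$. All the digits of the $\xi_i$ that we use are extracted exactly, and the common seed and the local bits used for $T$ agree with the ideal ones.

#### 3.3.3 Architecture

Boolean gates are realized by $1-x$ and $\sigma(x+y-1)$. A circuit of size $s$ thus becomes a network of depth $O(s)$ and size $O(s^2)$, including the neurons that carry values from one layer to the next. One evaluation of $\widehat Y$ has four stages.

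1. Extract the first $J$ digits of the time and the entries of the matrices. Compute the locations of the $\lambda$ table bits that are needed. A location is a pair of integers $(i,m)$, standing for digit $m$ of $\xi_i$. Including the transport of the $\xi_i$, this takes depth $\lambda$ and size $N\lambda$.
2. For all these locations in parallel, select $\xi_i=\sum_{i'}\sigma(\xi_{i'}-|i-i'|)$. Extract its digits $e_1,e_2,\dots$ one after the other, and accumulate $e_m=\sum_{m'}\sigma(e_{m'}-|m-m'|)$. This takes depth $C\ell+\lambda$ and size $(N+\ell)\lambda$.
3. Run through the digits of $\xi_1$ once more, keeping only the common seed. This takes depth $C(\ell+\varepsilon^{-\zeta/3})$ and size $\ell\lambda+C\varepsilon^{-2\zeta/3}$.
4. Compute the bits (8), apply the circuit of Theorem 2, and convert its output to real numbers by an affine layer. This takes depth $C\varepsilon^{-\zeta/3}$ and size $C\varepsilon^{-2\zeta/3}$.

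Since $\ell\le1+\lambda K/N$, the totals are as stated in Theorem 3.

The digits of the time are exact unless it lies less than $2^{-3n}$ to the left of a multiple of $2^{-J}$. At most one of our three times can be in this situation. As in [20], we take the coordinatewise median of the three outputs, which lies between two correctly computed values. We then project onto $\{|y|\le1/\varepsilon\}$. Both operations are ReLU networks of bounded size. This defines $\mathcal G$.

When the coupling succeeds,

$$\sup_{t\in T}|\mathcal G(t,Z)-Y_t|\le\sup_t|\widehat Y_t-Y_t|+\sup_{|t-s|\le2^{-J}}|Y_t-Y_s| .$$

The failure event contributes at most $C\varepsilon^{-1}\varepsilon^{5/2}$ to the $L^q$ error. By Theorem 2 and (7), the total error is at most $\varepsilon/2+o(\varepsilon)$, uniformly in $T$. □

### 3.4 Lower bound

We prove Theorem 4. Choose a coordinate $a$ such that $v=(V_1^a(y_0),\dots,V_d^a(y_0))\ne0$. Let $\eta,\tau>0$ be small constants, to be fixed in this order. Let $h=2^{-j}$ be the smallest power of two with $h^H\ge32\varepsilon/\eta$, and set

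$$m=\Big\lfloor\min\Big(\frac{M-1}2,\frac\tau{2h}\Big)\Big\rfloor .$$

Then $m+1\ge cK$. The claim is trivial if $m=0$, so assume $m\ge1$. For a real path $y$, let

$$\mathsf Dy=h^{-H}\big(2y_{(2i+1)h}-y_{2ih}-y_{(2i+2)h}\big)_{0\le i<m}\in\mathbb R^m,$$

and set $\xi=\mathsf D\langle v,B\rangle$.

In (3), the term $(j,2i)$ contributes $2\langle v,F_{j,2i}(1)\rangle$ to the coordinate $\xi_i$, and nothing to the others. Hence $\xi$ is the sum of a $\mathcal N(0,s_0^2\mathrm{Id}_m)$ vector and an independent vector, where $s_0>0$ does not depend on $h$. For every affine subspace $E$ of dimension at most $m/2$, Anderson's inequality and Chernoff's bound give

$$\mathbb P\big(\mathrm{dist}_2(\xi,E)\le\eta\sqrt m\big)\le\mathbb P\big(s_0^2\chi^2_{\lceil m/2\rceil}\le\eta^2m\big)\le e^{-m}, \tag{9}$$

once $\eta$ is small enough.

By (2), each coordinate of $\mathsf DY^a-\xi$ has $L^2$ norm at most $C(\tau^H+h^{2/p-H})$. This is at most $\eta/4$ for small $\tau$ and $\varepsilon$. Couple $Y$ and $\widetilde Y=\mathcal G(\cdot,Z)$ so that their expected maximal distance over the $2m+1\le M$ grid points is at most $2\varepsilon$. Then

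$$\mathbb E|\mathsf D\widetilde Y^a-\xi|_2\le\big(8\varepsilon h^{-H}+\eta/4\big)\sqrt m\le\eta\sqrt m/2 .$$

Thus $|\mathsf D\widetilde Y^a-\xi|_2\le\eta\sqrt m$ with probability at least $1/2$.

The map $z\mapsto(\mathcal G(ih,z))_{0\le i\le2m}$ is a ReLU network with $L$ hidden layers, each with at most $3mW$ neurons. Each layer divides each region of affinity into at most $(1+3mW)^N$ regions. Hence $\mathsf D\widetilde Y^a$ lies in a fixed union of at most $(1+3mW)^{NL}$ affine subspaces of dimension at most $N$. Either $N>m/2$, or (9) yields

$$\tfrac12\le(1+3mW)^{NL}e^{-m}.$$

Since $m\le\varepsilon^{-4}$, in both cases $m+1\le CNL\log(W/\varepsilon)$. □

## A Complements

### A.1 Proof of Lemma 6

Let $\mu_l$ be the measure $4^l\,\mathbf 1_{|t-s|\le2^{1-l}}\,ds\,dt$ on $[0,2]^2$. Let $R_l(E)$ be the covariance of the increments of a component of $X_l$ over the two sides of a rectangle $E$. Tameness gives

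$$|R_l(E)|\le C4^{-lH_0}\min(1,\mu_l(E))\le C4^{-lH_0}\mu_l(E)^{1/\rho}.$$

Write $2H_0\rho=1+2\alpha$, with $\alpha>0$. By Hölder's inequality,

$$\Big|\sum_lR_l(E)\Big|^\rho\le C\sum_l2^{-l(1+\alpha)}\mu_l(E)=:\omega(E).$$

Since $\mu_l([s,t]^2)\le2^{l+2}(t-s)$, we have $\omega([s,t]^2)\le C(t-s)$. The first assertion follows from (F1).

For the pair $(B,B^{(n)}-B^{(n)}_0)$, different levels are independent, and both processes use the same supports. The cross-covariances therefore obey the same estimate. By Lemma 5(c),

$$\sup_{t\le1}\|B_t-B^{(n)}_t+B^{(n)}_0\|_2\le C\sum_{j\in\mathbb Z}2^{-jH}\min(1,2^j)\big(\mathbf 1_{|j|>n}+e^{-cn}\big)\le Ce^{-cn}.$$

The second assertion follows from (F1) as well. □

### A.2 Proof of Lemma 8

By Chow's theorem [12, Theorem 7.28], every element of $\mathbb G$ is a finite product $\prod_{i\le k}\exp(\tau_i,v_i)$, with $(\tau_i,v_i)\in\mathbb R\times\mathbb R^d$. On the affine space $\{\sum\tau_i=1,\ \sum v_i=0\}$, let $\Gamma_k(\tau,v)\in\mathbb R^D$ be the primed part of this product. The images of the polynomial maps $\Gamma_k$ cover $\mathbb R^D$. By Sard's theorem, some $\Gamma_k$ is a submersion at some point, hence on a dense set. Choose such a point with all $\tau_i>0$.

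Near this point, $\Gamma_k(\tau,v)=\Lambda(f_{\tau,v})$. Here $\Lambda(f)=S(f)'_{0,1}$ is a continuous polynomial map on $W_0^{1,1}([0,1];\mathbb R^d)$, and $f_{\tau,v}$ is the piecewise linear loop with durations $\tau_i$ and increments $v_i$. The map $(\tau,v)\mapsto f_{\tau,v}$ is locally Lipschitz into $W^{1,1}$. If a linear form $\ell$ annihilated the range of the differential of $\Lambda$ at $f_{\tau,v}$, then $\ell\circ\Gamma_k$ would vary only to second order at $(\tau,v)$. This forces $\ell=0$, so that differential is onto.

Extending loops by zero to $[0,2]$ multiplies their signatures by a fixed element. By (G3), this preserves surjectivity. There are thus $f,f_1,\dots,f_D\in W_0^{1,1}([0,1];\mathbb R^d)$ such that the derivatives of $S(\cdot)'_{0,2}$ at $f$ in the directions $f_1,\dots,f_D$ are linearly independent. This condition is open in $W^{1,1}[0,2]$. By Lemma 5(d), it holds for functions whose components lie in the span of $\phi_1,\dots,\phi_{m_0}$, for some $m_0$. □

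## B A compactly supported representation of fBm

We prove Lemma 5, starting from a continuous random wavelet expansion of the kind studied in [7].

### B.1 Construction and covariance

Let $\chi(t)=\exp(-1/(t(1-t)))$ on $(0,1)$, and $\chi=0$ elsewhere. Cauchy's formula gives the classical bound $\|\chi^{(k)}\|_\infty\le C^{k+1}(k!)^2$. For integers $\mu\ge0$, set $\psi_\mu(t)=4^{-\mu}t^\mu\chi(t)$. By Leibniz's rule,

$$\|\psi_\mu^{(k)}\|_\infty\le2^{-\mu}C^{k+1}(k!)^2. \tag{10}$$

With independent white noises $\mathsf W_\mu$, define

$$F(t)=c_H\sum_{\mu\ge0}\int_0^1\!\!\int_{1/2}^1a^{H-1}\psi_\mu\Big(\frac{t-u}a\Big)\,\mathsf W_\mu(da,du).$$

This process has a smooth version, vanishes outside $[0,2]$, and satisfies $\mathrm{Var}\,F(1)>0$.

The boxes $2^{-j}([1/2,1]\times[k,k+1])$ tile the half-plane $\{a>0\}$. After a change of variables, the increment of a component of (3) over $[s,t]$ has variance

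$$c_H^2\sum_\mu\int_0^\infty\!\!\int_{\mathbb R}a^{2H-2}\Big|\psi_\mu\Big(\frac{t-u}a\Big)-\psi_\mu\Big(\frac{s-u}a\Big)\Big|^2du\,da .$$

The integral of the square over $u$ is at most $C4^{-\mu}a\min(1,|t-s|^2/a^2)$, so this variance is finite. By scaling, it is a positive multiple of $|t-s|^{2H}$. A suitable choice of $c_H$ gives (a).

### B.2 Series expansion

By Jackson's theorem, a smooth function $f$ on $[0,1]$ is within $(C/m)^k\|f^{(k)}\|_\infty$ of a polynomial of degree less than $m$, for $k\le m/2$. This also bounds its Legendre coefficient of degree $m$. Apply this to $t\mapsto\dot\psi_\mu((t-u)/a)$ on a subinterval of $[0,2]$, with $k=\lfloor c\sqrt m\rfloor$ and $c$ small. By (10), the coefficient is at most $C2^{-\mu}e^{-c\sqrt m}$, uniformly in $u$, $a$ and the subinterval. This proves (b).

List the Legendre coefficients of $\dot F$ on $[0,1]$ and $[1,2]$ by increasing degree, as $\xi_1,\xi_2,\dots$. The Gram–Schmidt procedure gives independent standard Gaussian variables $G_m$ such that $\xi_m\in\mathrm{span}(G_1,\dots,G_m)$; at a degenerate step, we insert a new independent variable. Then $F=\sum_m\phi_mG_m$, with $\phi_m(t)=\mathbb E[F(t)G_m]$.

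The Legendre coefficient of $\dot\phi_m$ with index $m'$ in this list is $\mathbb E[\xi_{m'}G_m]$. It vanishes for $m'<m$, and is at most $Ce^{-c\sqrt{m'}}$ in absolute value. The normalized Legendre polynomial of degree $k$ is bounded by $\sqrt{2k+1}$. Summation gives the estimates in (c). Truncation preserves the coefficients of degree zero, so $\varphi_m(2)=\phi_m(2)=0$.

Finally, let $\ell$ be a continuous linear form on $W^{1,1}[0,2]$ that vanishes on every $\phi_m$. Then

$$0=\mathrm{Var}\,\ell(F)=c_H^2\sum_\mu\int_0^1\!\!\int_{1/2}^1a^{2H-2}\,\ell\Big(\psi_\mu\Big(\frac{\cdot-u}a\Big)\Big)^2da\,du .$$

By continuity at $(a,u)=(1,0)$, we get $\ell(\psi_\mu)=0$ for every $\mu$. If $f\in C_c^\infty(0,1)$, then $f/\chi$ is a $C^1$ limit of polynomials, so $\ell(f)=0$. Such functions are dense in $W^{1,1}_0[0,1]$, and the Hahn–Banach theorem gives (d). □
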